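# The Solver Complexity of Decision-Focused Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused clustering (DFC) serves $N$ linear optimization instances with $K$ shared decisions, in part to avoid solving every instance. We determine how many solves are needed to come within a factor $1+\varepsilon$ of the smallest possible decision loss. We consider $K\ge2$, feasible regions whose radii of curvature vary by a factor of at most $\kappa\ge 2$, and randomized algorithms that access the region only through a solver. In the worst case over $N$ and the dimension, the optimal number of solves is
$$\Theta\big(K+K\kappa/\varepsilon\big)\ \text{ for }\varepsilon\ge80\sqrt\kappa,\qquad\quad \kappa^{\Theta(1)}K^{\Theta(\kappa/\varepsilon^2)}\ \text{ for }0<\varepsilon\le80\sqrt\kappa,$$
with absolute implied constants. Thus the best approximation ratio first falls in inverse proportion to the number of solves, and after reaching order $\sqrt\kappa$ it improves only logarithmically. In the first regime, a single batch of solves chosen without looking at the feasible region is optimal. These bounds do not charge for other computation. We also match the first regime up to powers of $\log K$ with an algorithm whose running time is linear in $N$.

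## 1 Introduction

When many instances of a linear optimization problem must share a few decisions, it is natural to group them by the regret that sharing causes. Anonymous (2026) formulate this task as Decision-Focused Clustering and motivate it by the optimization problems that no longer have to be solved. They prove NP-hardness and give an alternating algorithm that makes $K$ solves per iteration. Their guarantee for the algorithm is that its objective never increases, and their statistical guarantees assume an exact minimizer.

In this paper, we ask how close to that minimizer any method can get with a given number of solves. We answer the question for smooth, strongly convex feasible regions, which include the level sets considered by Anonymous (2026). The answer depends on the region only through the ratio $\kappa$ of its largest and smallest radii of curvature.

**Why not keep iterating?** Spherical k-means ignores the feasible region, uses $K$ solves, and has approximation ratio at most $\kappa$. One might hope that a few decision-focused iterations improve greatly on this. In the worst case they cannot. A solve may reveal only a constant number of the instances that need a decision of their own, so $t$ iterations can leave a ratio of order $\kappa/t$. Below order $\sqrt\kappa$ there is a second obstacle. A good shared decision may be invisible unless the queried cost vector already resembles the mean of its cluster. We show that these two obstacles determine the complexity. Our contributions, for $K,\kappa\ge2$, are the following.

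- One batch of $O(qK)$ solves gives expected ratio $8\sqrt\kappa+40\kappa/q$, for every $q\ge1$ (Theorem 1). A variant with $O(NKd)$ arithmetic operations loses only powers of $\log K$ (Theorem 2).
- For every integer $m\ge1$, ratio $1+O(\sqrt{\kappa/m})$ is attainable with $\kappa^2K^{O(m)}$ solves (Theorem 3). No solve count depends on $N$ or on the dimension $d$.
- Two unconditional lower bounds hold for all adaptive randomized algorithms (Theorems 4 and 5). They determine the number of solves up to a constant factor when $\varepsilon\ge80\sqrt\kappa$, and its logarithm up to a constant factor otherwise (Corollary 1).

**Literature review.** Choosing $K$ solutions for many linear objectives has been studied as segmentation (Kleinberg et al., 2004), $K$-adaptability (Buchheim & Pruente, 2019), and portfolio selection (Drygala et al., 2024). DFC measures such a choice by the regret of Elmachtoub & Grigas (2022). A relative guarantee on regret is more demanding than one on objective value, because the optimal regret can be tiny.

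The closest relative guarantees concern Bregman divergences within a factor $1/\mu$ of a quadratic, where $1/\mu$ plays the role of $\kappa$. They include approximation schemes (Ackermann et al., 2010; Jaiswal et al., 2014), an $O(\mu^{-2}\log K)$ seeding (Ackermann & Blömer, 2009), and coresets with size proportional to $\mu^{-2}$ (Lucic et al., 2016; Bachem et al., 2018). These works treat the divergence as known. To our knowledge, none gives a trade-off between accuracy and oracle calls or a lower bound on such calls. Lower bounds for linear optimization oracles over curved sets are known for minimizing one convex function (Grimmer & Liu, 2026; Pokutta, 2026), where the complexity is polynomial.

We use several existing ideas. Our sampling probabilities are the usual k-means sensitivities (Feldman & Langberg, 2011). Our sample is too small for coreset bounds to apply, and we analyze it by a leave-one-out argument in the spirit of Good (1953). The list of candidate means builds on Inaba et al. (1994) and Jaiswal et al. (2014). The steering update is the online gradient step used for inverse optimization by Bärmann et al. (2017). The lower bounds use ball hulls (Bezdek et al., 2007), zonoid trimming (Koshevoy & Mosler, 1997), a planted random partition as in Mirrokni et al. (2008), and the gradual exposure of a hidden index set, which also appears in Pokutta (2026).

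## 2 Problem Setting

Let $S\subset\mathbb R^d$ be compact and convex, and let $w^*(c)$ minimize $c^\top w$ over $S$. The decision loss of using a representative $\hat c$ for a cost vector $c$ is
$$\ell(\hat c,c)=c^\top\big(w^*(\hat c)-w^*(c)\big).$$
Given nonzero cost vectors $c_1,\dots,c_N$, the optimal DFC loss is
$$\mathrm{OPT}=\min_{\mu_1,\dots,\mu_K}\sum_{i=1}^N\min_{j\in[K]}\ell(\mu_j,c_i).$$
All norms are Euclidean, and $B(x,r)$ is a closed ball. We write $\omega_i=\|c_i\|$, $u_i=c_i/\omega_i$, and $\omega(A)=\sum_{i\in A}\omega_i$. Throughout, $K\ge2$ and $\kappa\ge2$, and all implied constants are absolute.

### 2.1 Curvature and Solver Complexity

**Assumption 1** ($\kappa$-round region). *There is $r>0$ such that, for every unit vector $u$,*
$$B\big(w^*(u)+ru,\ r\big)\subseteq S\subseteq B\big(w^*(u)+\kappa ru,\ \kappa r\big).$$

Anonymous (2026) consider sublevel sets of a $\sigma$-strongly convex, $L$-smooth function. Such sets are $(L/\sigma)^{3/2}$-round; see Appendix A.1.

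An algorithm is given the cost vectors and $K,\kappa,r$. A *solve* submits any nonzero $c\in\mathbb R^d$ and receives $w^*(c)$. The algorithm returns at most $K$ of the decisions it has received, and each instance uses the best of them. A method that outputs representatives or a partition fits this model after $K$ final solves.

**Definition 1.** *$T^*(K,\kappa,\varepsilon)$ is the least $T$ for which some randomized algorithm has the following property. For all $N$, $d$, cost vectors, and $\kappa$-round $S$, it makes at most $T$ solves and has loss at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.*

Comparing sets of received decisions takes no further solves, because the terms $c_i^\top w^*(c_i)$ cancel.

### 2.2 Spherical k-means Baseline

For the upper bounds, we rescale $S$ so that $r=1$. For unit vectors $u,v$, define
$$\Delta(u,v)^2=\|u-v\|^2+\kappa^{-1}\|w^*(u)-w^*(v)\|^2 .$$
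Thus $\Delta$ is the Euclidean distance between the lifted points $(u,w^*(u)/\sqrt\kappa)$.

**Lemma 1.** *Under Assumption 1 with $r=1$, all unit vectors $u,v$ satisfy*
$$\tfrac12\|u-v\|^2\le\ell(v,u)\le\tfrac\kappa2\|u-v\|^2,\tag{1}$$
$$\tfrac14\Delta(u,v)^2\le\ell(v,u)\le\tfrac{\sqrt\kappa}2\Delta(u,v)^2.\tag{2}$$
*Moreover, if $w$ minimizes $\mu^\top w$ over $S$ for some $\mu\in\mathbb R^d$, then*
$$\|w-w^*(u)\|\le2\kappa\|\mu-u\|.\tag{3}$$

Weighted spherical k-means (Dhillon & Modha, 2001) chooses unit centers $a_1,\dots,a_K$ that minimize
$$\Psi=\sum_i\omega_ib_i,\qquad b_i=\min_k\|u_i-a_k\|^2.$$
Let $k(i)$ index a nearest center to $u_i$, and call $G_k=\{i:k(i)=k\}$ a *cell*. Empty cells are ignored. By (1), $\Psi\le2\,\mathrm{OPT}$, and the $K$ decisions $w^*(a_k)$ have loss at most $\kappa\Psi/2\le\kappa\,\mathrm{OPT}$.

## 3 Clustering with Few Solves

The bounds in (2) are tighter than those in (1), but $\Delta$ is known only between instances that have been solved. Algorithm 1 solves a small sample and chooses the shared decisions from it.

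> **Algorithm 1** One-Batch DFC
>
> **Input:** cost vectors, $K$, and a parameter $q\ge1$.
>
> 1. Compute the spherical k-means solution. If $\Psi=0$, return the decisions $w^*(a_k)$.
> 2. Put each $i$ in $I_1$ independently with probability $p_i=\min\{1,n_i\}$, where
> $$n_i=q\left(\frac{K\omega_ib_i}{\Psi}+\frac{\omega_i}{\omega(G_{k(i)})}\right).$$
> 3. Independently, draw one index $i_k$ from each cell $G_k$ with probability proportional to $\omega_i$. Let $I_0$ be the set of these indices.
> 4. Solve every instance in $I=I_0\cup I_1$.
>
> **Output:** the set of at most $K$ received decisions with the smallest total cost on all $N$ instances.

**Theorem 1** (One batch of solves). *Under Assumption 1, Algorithm 1 makes at most $3qK$ solves in expectation, and its expected loss is at most*
$$\left(8\sqrt\kappa+\frac{40\kappa}{q}\right)\mathrm{OPT}.$$

The proof, in Appendix A.2, keeps the most central sampled instance of each optimal cluster. It serves all less central instances through (2). The remaining instances are those that would have been kept had they been sampled. Because only $K$ instances are kept, we can show that the remaining ones have geometric cost $O(\mathrm{OPT}/q)$, and we serve them through (1).

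To bound the number of solves with certainty, we *cap* the algorithm: if $I$ is empty or $|I|>30qK$, it skips the batch and returns $w^*(u_1)$. The next two algorithms are capped in this way.

The first step and the output step of Algorithm 1 are hard optimization problems. Both can be replaced by k-means++ seeding (Arthur & Vassilvitskii, 2007). The *fast variant* obtains the centers $a_k$ by k-means++ on the points $u_i$ with weights $\omega_i$, and takes $I=I_1$. It then runs k-means++ on the lifted points of $I$ with weights $\omega_i/p_i$, and returns the decisions of the chosen instances.

**Theorem 2** (Fast variant). *Suppose that Assumption 1 holds and $q\ge160+8\ln(20K^2)$. The fast variant makes at most $30qK$ solves and $O(NKd)$ arithmetic operations. With probability at least $2/3$, its loss is*
$$O\!\left(\sqrt\kappa\log K+\frac{\kappa\log^2K}{q}\right)\mathrm{OPT}.$$

To go below order $\sqrt\kappa$, we solve at estimates of the cluster means. A list of size $K^{O(m)}$, built without any solves, contains estimates whose total weighted squared error is $O(\mathrm{OPT}/m)$. Solving at such an estimate directly can amplify its squared error by a factor of order $\kappa$. Algorithm 2 therefore steers the queries toward a decision that is already known to be roughly right.

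> **Algorithm 2** Steered DFC
>
> **Input:** cost vectors, $K$, $\kappa$, and an integer $m\ge1$.
>
> 1. Run steps 1–4 of the capped Algorithm 1 with $q=\kappa$.
> 2. Build the list $\mathcal M$ of candidate means described in Appendix A.4.
> 3. For every $\hat u\in\mathcal M$ and every $\hat w\in\{w^*(u_i):i\in I\}$, set $\mu_0=\hat u$ and compute, for $0\le l<\lceil25\kappa m\rceil$,
> $$w_l=w^*(\mu_l),\qquad \mu_{l+1}=\mu_l+\gamma(w_l-\hat w),\qquad\gamma=\frac{\sqrt{\kappa/m}}{25\kappa^2}.\tag{4}$$
> If $\mu_l=0$, take $w_l=\hat w$.
>
> **Output:** the best set of at most $K$ received decisions.

**Theorem 3** (High accuracy). *Under Assumption 1, Algorithm 2 makes at most $\kappa^2K^{O(m)}$ solves. With probability at least $2/3$, its loss is at most $\big(1+4300\sqrt{\kappa/m}\big)\mathrm{OPT}$.*

## 4 Lower Bounds

We now show that these guarantees cannot be substantially improved, even with adaptive queries and unlimited computation. The proofs are in Appendix B. We have not optimized the constants.

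**Theorem 4** (Hidden instances). *For every $\varepsilon>0$,*
$$T^*(K,\kappa,\varepsilon)\ge\max\left\{K,\ \frac{K\kappa}{30720\,(1+\varepsilon)}\right\}.$$

With $O(K)$ solves, therefore, no method improves on the guarantee $\kappa$ of spherical k-means by more than a constant factor. For each $t\ge1$, running $t$ iterations of the algorithm of Anonymous (2026) from any solver-free initialization has worst-case ratio $\Omega(\kappa/t)$.

**Theorem 5** (Hidden shared decisions). *If $m\ge1$ is an integer and $\varepsilon<\sqrt{\kappa/m}\,/2064$, then*
$$T^*(K,\kappa,\varepsilon)\ge\tfrac23K^{m/4-1}.$$
*The hard instances have $N=d=Km$ and orthonormal cost vectors.*

Taking $K=2$ and $\kappa$ large shows that some restriction on the region is necessary. Over all strongly convex regions, any fixed approximation ratio requires $2^{\Omega(N)}$ solves, although $N$ solves would give every instance its own optimal decision.

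Together, the upper and lower bounds give our main result.

**Corollary 1** (Solver complexity of DFC). *For all $K\ge2$ and $\kappa\ge2$,*
$$\begin{aligned}T^*(K,\kappa,\varepsilon)&=\Theta\Big(K+\frac{K\kappa}{\varepsilon}\Big)&&\text{if }\varepsilon\ge80\sqrt\kappa,\\ \log T^*(K,\kappa,\varepsilon)&=\Theta\Big(\log\kappa+\frac{\kappa}{\varepsilon^2}\log K\Big)&&\text{if }0<\varepsilon\le80\sqrt\kappa.\end{aligned}$$

The result can also be read as the best accuracy $\varepsilon^*(T)=\inf\{\varepsilon:T^*(K,\kappa,\varepsilon)\le T\}$ for a given budget.

**Corollary 2** (Accuracy for a given budget). *Let $T\ge30K$. If $K\ge\kappa$, or $T\le K\sqrt\kappa$, or $T\ge\kappa^3$, then*
$$\varepsilon^*(T)=\Theta\left(\frac{\kappa K}{T}+\sqrt{\frac{\kappa\log K}{\log T}}\right).$$
*In the remaining cases the lower bound still holds, and the upper bound holds with an additional factor $O(\sqrt{\log\kappa})$.*

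## 5 Conclusion

For $\kappa$-round regions, each doubling of the solver budget halves the best worst-case ratio, up to constants, until there are about $\sqrt\kappa$ solves per cluster. Up to that point, adaptivity gains at most a constant factor. Beyond it, the number of solves grows exponentially in $\kappa/\varepsilon^2$. We leave open whether the factors of $\log K$ in Theorem 2 can be removed in polynomial time, and whether the factor $\sqrt{\log\kappa}$ in Corollary 2 is needed.

## References

M. R. Ackermann and J. Blömer. Coresets and approximate clustering for Bregman divergences. *SODA*, 2009.

M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 2010.

Anonymous. Decision-focused clustering. Under review at ICLR 2027, 2026.

D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

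O. Bachem, M. Lucic, and A. Krause. Scalable k-means clustering via lightweight coresets. *KDD*, 2018.

A. Bärmann, S. Pokutta, and O. Schneider. Emulating the expert: Inverse optimization through online learning. *ICML*, 2017.

K. Bezdek, Z. Lángi, M. Naszódi, and P. Papez. Ball-polyhedra. *Discrete & Computational Geometry*, 2007.

C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 2019.

I. S. Dhillon and D. S. Modha. Concept decompositions for large sparse text data using clustering. *Machine Learning*, 2001.

M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii. Data-driven solution portfolios. arXiv:2412.00717, 2024.

A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

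I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

R. Jaiswal, A. Kumar, and S. Sen. A simple $D^2$-sampling based PTAS for k-means and other clustering problems. *Algorithmica*, 2014.

J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 2004.

G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 1997.

M. Lucic, O. Bachem, and A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*, 2016.

V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.

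S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

## A Proofs of the Upper Bounds

### A.1 Geometric Preliminaries

**Level sets are round.** Let $S=\{g\le g_{\min}+\lambda\}$ with $\lambda>0$, where $g$ is $\sigma$-strongly convex and $L$-smooth. At $w=w^*(u)$ we have $g(w)=g_{\min}+\lambda$ and $\nabla g(w)=-\alpha u$, where $\sqrt{2\sigma\lambda}\le\alpha\le\sqrt{2L\lambda}$. The quadratic upper and lower bounds on $g$ at $w$ give
$$B(w+\alpha u/L,\ \alpha/L)\subseteq S\subseteq B(w+\alpha u/\sigma,\ \alpha/\sigma).$$
The balls $B(w+su,s)$ increase with $s$. Assumption 1 therefore holds with $r=\sqrt{2\sigma\lambda}/L$ and $\kappa=(L/\sigma)^{3/2}$.

*Proof of Lemma 1.* The minimum of $u^\top w$ over $B(w^*(v)+sv,s)$ is $u^\top w^*(v)-\frac s2\|u-v\|^2$. Taking $s=1$ and $s=\kappa$ gives (1).

The outer ball at $u$ gives, for every $w\in S$,
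$$\|w-w^*(u)\|^2\le2\kappa\,u^\top(w-w^*(u)).\tag{5}$$
If $w$ minimizes $\mu^\top w$ over $S$, then $\mu^\top(w-w^*(u))\le0$, so
$$u^\top(w-w^*(u))\le\|u-\mu\|\,\|w-w^*(u)\|.\tag{6}$$
Together, (5) and (6) give (3). The lower bound in (2) is the average of the lower bounds on $\ell(v,u)$ from (1) and (5). The upper bound follows from (6) with $\mu=v$ and the inequality $xy\le\frac{\sqrt\kappa}2(x^2+y^2/\kappa)$. □

**A reference solution.** For the rest of Appendix A, fix an optimal partition into at most $K$ nonempty *clusters* $C_j$, with unit representatives $v_j$. Unit representatives exist: the direction of a cluster's total cost vector is optimal, and if that vector is zero, every decision is optimal. For $i\in C_j$, put $t_i=\Delta(u_i,v_j)^2$. Lemma 1 gives
$$\sum_j\sum_{i\in C_j}\omega_i\|u_i-v_j\|^2\le2\,\mathrm{OPT},\qquad\sum_i\omega_it_i\le4\,\mathrm{OPT}.\tag{7}$$
If $\Psi=0$, all three algorithms have zero loss, so we assume $\Psi>0$. Since $\sum_in_i\le2qK$, we have $\mathbb E|I|\le3qK$ and $\Pr(|I|>30qK)\le1/10$.

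For a nonempty set $Z$ of indices, write
$$\beta_i(Z)=\min_{z\in Z}\|u_i-u_z\|^2,\qquad D_i(Z)=\min_{z\in Z}\Delta(u_i,u_z)^2.$$
By Lemma 1, the decisions $\{w^*(u_z):z\in Z\}$ give instance $i$ a loss of at most
$$\omega_i\min\Big\{\tfrac{\sqrt\kappa}2D_i(Z),\ \tfrac\kappa2\beta_i(Z)\Big\}.\tag{8}$$
We also have $\beta_i(Z)\le D_i(Z)\le2\kappa\beta_i(Z)$.

### A.2 One Batch of Solves

Order each cluster by increasing $t_i$, breaking ties by index. The *leader* of a cluster that meets $I$ is its first element in $I$. Let $Z$ be the set of leaders, so $1\le|Z|\le K$. Call $i$ *missed* if neither $i$ nor any predecessor in its cluster belongs to $I$.

**Lemma 2.** *If $i$ is not missed, then $D_i(Z)\le4t_i$. Moreover,*
$$\mathbb E\sum_{i\text{ missed}}\omega_i\beta_i(Z)\le\frac{80\,\mathrm{OPT}}q.$$

*Proof.* If $i$ is not missed, the leader $z$ of its cluster has $t_z\le t_i$. The triangle inequality for $\Delta$ gives the first claim.

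For the second claim, condition on $I_0$. The index $i_k$ is never missed. Hence, whatever $I_1$ is, some leader $z$ satisfies
$$\|a_k-u_z\|^2\le\lambda_k:=2b_{i_k}+8t_{i_k}.$$
Order each cell by increasing $b_i$, breaking ties by index. For $i\notin I_0$, define two events.

- $E_i$: no predecessor of $i$ in its cluster belongs to $I$.
- $F_i$: no predecessor of $i$ in its cell is the leader of a cluster other than that of $i$.

Both events are determined by $I\setminus\{i\}$. The index $i$ is missed exactly when $E_i$ holds and $i\notin I_1$. It is a leader exactly when $E_i$ holds and $i\in I_1$.

If $F_i$ fails, a leader $z$ in the same cell has $b_z\le b_i$, so $\beta_i(Z)\le4b_i$. In every case $\beta_i(Z)\le2b_i+2\lambda_{k(i)}$. Therefore
$$\beta_i(Z)\le V_i:=4b_i+2\lambda_{k(i)}\mathbf 1_{F_i}.$$
We have $1-p_i\le p_i/n_i$, because the right side equals $1$ if $n_i<1$ and the left side equals $0$ otherwise. By independence,
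$$\mathbb E\big[\mathbf 1_{i\text{ missed}}\,\beta_i(Z)\big]\le(1-p_i)\,\mathbb E[\mathbf 1_{E_i}V_i]\le\frac1{n_i}\mathbb E[\mathbf 1_{i\in Z}V_i].$$

Multiply by $\omega_i$ and sum over $i\notin I_0$, using
$$\frac{\omega_ib_i}{n_i}\le\frac{\Psi}{qK},\qquad\frac{\omega_i}{n_i}\le\frac{\omega(G_{k(i)})}q.$$
There are at most $K$ leaders. Distinct leaders belong to distinct clusters, so at most one leader $i$ in each cell satisfies $F_i$. The conditional expectation of the sum is thus at most
$$\frac{4\Psi}q+\frac2q\sum_k\omega(G_k)\lambda_k.$$
Finally, averaging over $I_0$ gives $\mathbb E\sum_k\omega(G_k)\lambda_k=2\Psi+8\sum_i\omega_it_i\le36\,\mathrm{OPT}$. The total is at most $(8+72)\mathrm{OPT}/q$. □

*Proof of Theorem 1.* The output is at least as good as the decisions of the leaders. By (7), (8), and Lemma 2, the instances that are not missed contribute at most $\frac{\sqrt\kappa}2\cdot16\,\mathrm{OPT}$. The missed instances contribute at most $\frac\kappa2\cdot80\,\mathrm{OPT}/q$ in expectation. □

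### A.3 The Fast Variant

Weighted k-means++ picks its first center with probability proportional to weight. It picks each later center with probability proportional to weight times squared distance to the centers already chosen. It stops after $K$ centers, or earlier if the cost is zero. On any weighted Euclidean point set, its expected k-means cost is at most $8(\ln K+2)$ times the optimum (Arthur & Vassilvitskii, 2007, with weights acting as multiplicities).

*Proof of Theorem 2.* Both seedings take $O(NKd)$ operations, and the cap bounds the number of solves. By (7), $\mathbb E\Psi\le16(\ln K+2)\mathrm{OPT}$. Condition on the first seeding, and analyze the second without the cap.

**Coupling all samples.** Put $\tilde\omega_i=\omega_i/p_i$, and let $X_{il}$, for $i\in[N]$ and $l\in[K]$, be independent standard exponential variables. For any $J\subseteq[N]$, we realize k-means++ on $J$ as follows. At step $l$, with current centers $Z'$, index $i$ has score $X_{il}/(\tilde\omega_iD_i(Z'))$. Here $D_i$ is replaced by $1$ at the first step, and a zero denominator gives an infinite score. The member of $J$ with the smallest score is chosen. If no member has a finite score, the winning score is infinite and the run stops. Let $Z(J)$ be the output, and put $Z=Z(I)$.

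Say that $i\notin J$ *challenges* the run on $J$ if its score is below the winning score at some step. In that case $i\in Z(J\cup\{i\})$. Otherwise $Z(J\cup\{i\})=Z(J)$, since finite ties have probability zero. In this proof, call $i$ *missed* if $i\notin I$ and $i$ challenges the run on $I$. A missed index has $p_i=n_i<1$.

**Three estimates.** Let $\Phi=\sum_{i\text{ not missed}}\omega_iD_i(Z)$. Every index in this sum has $Z=Z(I\cup\{i\})$, so
$$\mathbb E\Phi\le\sum_i\omega_i\,\mathbb ED_i\big(Z(I\cup\{i\})\big)=\mathbb E\sum_{i\in I}\tilde\omega_iD_i(Z)\le8(\ln K+2)\,\mathbb E\sum_{i\in I}\tilde\omega_it_i.$$
By (7), this is at most $32(\ln K+2)\mathrm{OPT}$. Next,
$$\mathbb E\sum_{i\text{ missed}}n_i\le\sum_ip_i\Pr\big(i\in Z(I\cup\{i\})\big)=\mathbb E|Z|\le K.$$
Finally, for any fixed $A\subseteq[N]$ and $\Lambda>0$,
$$\Pr\Big(Z\cap A=\varnothing\ \text{ and }\sum_{i\in A\text{ missed}}n_i>\Lambda\Big)\le e^{-\Lambda}.\tag{9}$$
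To see this, let $A'$ be the set of indices in $A$ that challenge the run on $I\setminus A$. It is independent of $I\cap A$. If $Z\cap A=\varnothing$, the runs on $I$ and $I\setminus A$ coincide. Then $A'$ is exactly the set of missed indices in $A$, and $A'\cap I=\varnothing$. Given $A'$, the latter event has probability at most $\exp(-\sum_{i\in A'}p_i)$, which proves (9).

**A good event.** Put $\theta_k=\Psi/(K\omega(G_k))$, so that $n_i=qK\omega_i(b_i+\theta_k)/\Psi$ for $i\in G_k$. Define
$$A_{k,s}=\{i\in G_k:b_i\le2^s\theta_k\},\qquad s=0,\dots,\lceil\log_2K\rceil.$$
There are at most $K^2$ such sets. Let $\Lambda=\ln(20K^2)$. By Markov's inequality and (9), each of the following fails with probability at most $1/20$:

- $\Psi\le320(\ln K+2)\mathrm{OPT}$;
- $\Phi\le640(\ln K+2)\mathrm{OPT}$;
- $\sum_{i\text{ missed}}n_i\le20K$;
- every $A_{k,s}$ disjoint from $Z$ has $\sum_{i\in A_{k,s}\text{ missed}}n_i\le\Lambda$.

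Also $\Pr(|I|>30qK)\le1/10$ and $\Pr(I=\varnothing)\le e^{-qK}$. With probability at least $2/3$, all four statements hold and the cap is inactive. Assume this from now on.

**Cost of the missed instances.** Let $\lambda_k=\min_{z\in Z}\|a_k-u_z\|^2$. Every $i\in G_k$ has $\beta_i(Z)\le2b_i+2\lambda_k$. Divide the missed indices of $G_k$ into three groups.

1. Those with $\lambda_k\le2(b_i+\theta_k)$ have $\beta_i(Z)\le6(b_i+\theta_k)$.
2. Among the rest, those with $b_i>K\theta_k$ have $\omega_i\le n_i\omega(G_k)/(qK)$. Their total weight is at most $20\,\omega(G_k)/q$.
3. For any remaining $i$, the least $s$ with $i\in A_{k,s}$ satisfies $2^s\theta_k\le2(b_i+\theta_k)<\lambda_k$. Hence $A_{k,s}\cap Z=\varnothing$. The sets are nested, so one such set contains this entire group. Its total weight is at most $\Lambda\,\omega(G_k)/q$.

Let $\Gamma=\sum_{i\text{ missed}}\omega_i\beta_i(Z)$. Since $\sum_{i\text{ missed}}\omega_i(b_i+\theta_{k(i)})\le20\Psi/q$, we obtain
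$$\Gamma\le\frac{120\Psi}q+\frac{2(20+\Lambda)}q\sum_k\omega(G_k)\lambda_k.$$
For every $i\in G_k$ we also have $\lambda_k\le2b_i+2\beta_i(Z)$. Thus $\sum_k\omega(G_k)\lambda_k\le2(\Psi+\Phi+\Gamma)$. Because $q\ge8(20+\Lambda)$, the resulting coefficient of $\Gamma$ on the right is at most $1/2$. Therefore
$$\Gamma=O\Big(\frac{\log K}q\Big)(\Psi+\Phi)=O\Big(\frac{\log^2K}q\Big)\mathrm{OPT}.$$
By (8), the loss is at most $\frac{\sqrt\kappa}2\Phi+\frac\kappa2\Gamma$. □

### A.4 High Accuracy

Write $W_j=\omega(C_j)$ and $\bar u_j=W_j^{-1}\sum_{i\in C_j}c_i$.

**The candidate list.** Draw a *pool* of $M=80mK^2$ independent indices, each equal to $i$ with probability $\omega_ib_i/\Psi$. For $s\ge0$ and $b_i>0$, define
$$y_i(s)=a_{k(i)}+\max\{1,s/b_i\}\,(u_i-a_{k(i)}).$$
Call $s$ *admissible* if $s=0$, or if $s$ is an integer power of $2$ lying in $(b_i,40mKb_i]$ for some pool index $i$. For each admissible $s$, put into $\mathcal M$ every average of $m$ points, with repetition, from $\{a_1,\dots,a_K\}\cup\{y_i(s):i\text{ in the pool}\}$.

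**Lemma 3.** *We always have $|\mathcal M|\le K^{O(m)}$. With probability at least $9/10$, the distances $\eta_j$ from $\bar u_j$ to $\mathcal M$ satisfy $\sum_jW_j\eta_j^2\le80\,\mathrm{OPT}/m$.*

*Proof.* There are $O(M\log(mK))$ admissible values. Each contributes at most $\binom{M+K+m}m\le(82eK^2)^m$ averages. Since $K\ge2$, the size bound follows.

Fix $j$, and let $s$ be the power of $2$ in $\big(\Psi/(2KW_j),\ \Psi/(KW_j)\big]$. Define a random vector $Y$ as follows. Draw $i\in C_j$ with probability $\omega_i/W_j$, and *keep* it with probability $\pi_i=\min\{1,b_i/s\}$. Set $Y=y_i(s)$ if $i$ is kept, and $Y=a_{k(i)}$ otherwise.

Given $i$, the mean of $Y$ is $u_i$, and its mean squared deviation is at most $s$. The average $\bar Y_j$ of $m$ independent copies therefore satisfies
$$W_j\,\mathbb E\|\bar Y_j-\bar u_j\|^2\le\frac1m\Big(\sum_{i\in C_j}\omega_i\|u_i-\bar u_j\|^2+\frac\Psi K\Big).$$
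By (7), these bounds sum to at most $4\,\mathrm{OPT}/m$. So $\sum_jW_j\|\bar Y_j-\bar u_j\|^2\le80\,\mathrm{OPT}/m$ with probability at least $19/20$, under any joint law of the $\bar Y_j$. It remains to couple each $\bar Y_j$ to the pool so that $\Pr(\bar Y_j\notin\mathcal M)\le1/(20K)$.

One trial draws and keeps $i\in C_j$ with probability
$$\nu_i=\frac{\omega_i\pi_i}{W_j}\le\frac{2K\omega_ib_i}\Psi.$$
Put $\nu_i=0$ outside $C_j$, and let $p=\sum_i\nu_i$. If $p=0$, then $\bar Y_j$ is an average of centers and lies in $\mathcal M$. Otherwise, mark each pool entry $i$ independently with probability $\nu_i\Psi/(2K\omega_ib_i)$. The number $X'$ of marked entries is $\mathrm{Bin}(M,p/(2K))$. Given $X'$, the marked entries are independent with law $\nu/p$.

Draw the number $X\sim\mathrm{Bin}(m,p)$ of kept trials independently. Use the first $X$ marked entries as the kept indices, adding fresh draws from $\nu/p$ if there are too few. Generate the other $m-X$ trials from their conditional law. This gives $\bar Y_j$ the correct distribution. Using $\mathbb E[1/(1+\mathrm{Bin}(M,x))]\le1/(Mx)$, we have
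$$\Pr(X>X')\le\mathbb E\frac X{X'+1}\le\frac{2Km}M=\frac1{40K}.$$
The probability that some trial keeps an index with $\pi_i<1/(40mK)$ is also at most $1/(40K)$.

Outside these two events, every kept index is in the pool and has $s\le40mKb_i$. If one of them has $b_i<s$, then $s$ is admissible. If none does, then $y_i(s)=y_i(0)$ for all of them. In both cases $\bar Y_j\in\mathcal M$. □

**Lemma 4** (Steering). *Let $v$ be a unit vector, $\bar u,\hat u\in\mathbb R^d$, and $\hat w\in S$. Put $\eta=\|\hat u-\bar u\|$ and $\xi=\sqrt{\kappa/m}$, and suppose that*
$$\rho\ge\max\big\{\eta,\ \|v-\bar u\|,\ \|\hat w-w^*(v)\|/\sqrt\kappa\big\}.$$
*Then some decision $w_l$ computed in (4) satisfies $\bar u^\top(w_l-w^*(v))\le\xi\rho^2+\sqrt\kappa\,\eta\rho$.*

*Proof.* Let $\alpha_l=(\bar u-\mu_l)^\top(w_l-\hat w)$. Suppose that $\|\mu_l-\bar u\|\le\eta$, as holds for $l=0$. By (3),
$$\|w_l-\hat w\|\le2\kappa\|\mu_l-v\|+\sqrt\kappa\rho\le5\kappa\rho.$$
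If also $\alpha_l>\xi\rho^2$, then, since $25\kappa^2\gamma=\xi$,
$$\|\mu_{l+1}-\bar u\|^2\le\|\mu_l-\bar u\|^2-2\gamma\alpha_l+\gamma\xi\rho^2<\|\mu_l-\bar u\|^2-\frac{\rho^2}{25\kappa m}.$$
The initial squared distance is at most $\rho^2$, so this cannot happen at all $\lceil25\kappa m\rceil$ steps. At the first $l$ with $\alpha_l\le\xi\rho^2$, we still have $\|\mu_l-\bar u\|\le\eta$. Since $\mu_l^\top(w_l-w^*(v))\le0$,
$$\bar u^\top(w_l-w^*(v))\le\alpha_l+(\bar u-\mu_l)^\top(\hat w-w^*(v))\le\xi\rho^2+\sqrt\kappa\,\eta\rho.\qquad\square$$

*Proof of Theorem 3.* The number of solves is at most $30\kappa K\big(1+|\mathcal M|\lceil25\kappa m\rceil\big)\le\kappa^2K^{O(m)}$.

Let $\delta_j=\min_{z\in I}\Delta(v_j,u_z)$. Lemma 2 with $q=\kappa$, together with $D_i\le2\kappa\beta_i$, gives
$$\mathbb E\sum_i\omega_iD_i(I)\le(16+160)\,\mathrm{OPT}.$$
For every $i\in C_j$, we have $\delta_j^2\le2t_i+2D_i(I)$. Hence $\mathbb E\sum_jW_j\delta_j^2\le360\,\mathrm{OPT}$. With probability at least $7/10$, the cap is inactive, $\sum_jW_j\delta_j^2\le3600\,\mathrm{OPT}$, and the conclusion of Lemma 3 holds.

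On this event, put $\rho_j^2=\eta_j^2+\delta_j^2+\|v_j-\bar u_j\|^2$. Jensen's inequality and (7) give $\sum_jW_j\|v_j-\bar u_j\|^2\le2\,\mathrm{OPT}$, so $\sum_jW_j\rho_j^2\le3682\,\mathrm{OPT}$.

For each $j$, apply Lemma 4 to $v_j$, $\bar u_j$, the nearest candidate $\hat u\in\mathcal M$, and the decision $\hat w$ of an index attaining $\delta_j$. Serving $C_j$ with a decision $w$ instead of $w^*(v_j)$ adds exactly $W_j\bar u_j^\top(w-w^*(v_j))$ to its loss. By the Cauchy–Schwarz inequality, the resulting decisions exceed $\mathrm{OPT}$ by at most
$$\sum_jW_j\big(\xi\rho_j^2+\sqrt\kappa\,\eta_j\rho_j\big)\le\big(3682+\sqrt{80\cdot3682}\big)\xi\,\mathrm{OPT}\le4300\,\xi\,\mathrm{OPT}.\qquad\square$$

## B Proofs of the Lower Bounds

Replacing $S$ by $-S$, we assume in this appendix that the solver *maximizes* $c^\top w$. Write $h_P(c)=\max_{x\in P}c^\top x$. The loss of a decision $w$ on instance $c$ is then $h_S(c)-c^\top w$.

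### B.1 Round Regions That Hide Points

Fix $R\ge6$ and put $r=R/(\kappa-1)$. For a nonempty compact set $P\subseteq B(0,2)$, define
$$O(P)=\{o:P\subseteq B(o,R)\},\qquad H(P)=\bigcap_{o\in O(P)}B(o,R),\qquad S(P)=H(P)+B(0,r).$$

**Lemma 5.** *For each unit vector $u$, the function $u^\top o$ has a unique minimizer $o_P(u)$ over $O(P)$. Moreover:*

*(a) $S(P)$ is $\kappa$-round with inner radius $r$, and the solver answers $u$ with $o_P(u)+(R+r)u$.*

*(b) $h_P(u)+r\le h_{S(P)}(u)\le h_P(u)+4/R+r$.*

*(c) If $P'\subseteq B(0,2)$ is compact and $P\subseteq P'\subseteq B(o_P(u),R)$, then $S(P)$ and $S(P')$ give the same answer to $u$.*

*Proof.* The set $O(P)$ is compact. It is defined by the convex constraint $\max_{p\in P}\|o-p\|^2\le R^2$, which is strict at $o=0$. At a minimizer $o$, the KKT conditions give a finite representation
$$u=\sum_l\alpha_l(p_l-o),\qquad\alpha_l\ge0,\quad p_l\in P,\quad\|p_l-o\|=R.$$
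In particular, $\sum_l\alpha_l\ge1/R$. Any $o'\in O(P)$ has $\|o'-p_l\|\le R$, which is equivalent to $\|o'-o\|^2\le2(p_l-o)^\top(o'-o)$. Summing with weights $\alpha_l$ yields
$$\|o'-o\|^2\le2R\,u^\top(o'-o).$$
This proves uniqueness. It also says that $o+Ru\in B(o',R)$ for every $o'\in O(P)$, so $o+Ru\in H(P)$. Hence
$$B(o+Ru,r)\subseteq S(P)\subseteq B(o,R+r).$$
On both balls, $u^\top w$ is maximized at $o+(R+r)u$. Since $(R+r)/r=\kappa$, this proves (a).

The lower bound in (b) holds because $P\subseteq H(P)$. For the upper bound, take $o'=(h_P(u)+4/R-R)u$. For $p\in P$, the component of $p-o'$ along $u$ lies in $[0,R-4/R]$, and the orthogonal component has norm at most $2$. Since $(R-4/R)^2+4\le R^2$, we have $o'\in O(P)$. Thus $h_{H(P)}(u)\le u^\top o'+R=h_P(u)+4/R$.

For (c), note that $o_P(u)\in O(P')\subseteq O(P)$, so $o_{P'}(u)=o_P(u)$. □

### B.2 Hidden Instances

*Proof of Theorem 4.* If $S$ is a ball and there are $K$ distinct unit cost vectors, then $\mathrm{OPT}=0$, and zero loss requires $K$ distinct decisions. So $T^*\ge K$. Now consider an algorithm that satisfies Definition 1 with $T\ge K$ solves.

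**Construction.** Take $R=12$, so $r\le24/\kappa$. Let $N=64T$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For $i\in[N]$ and $J\subseteq[N]$, define
$$c_i=\tfrac35e_0+\tfrac45e_i,\qquad P_J=B(0,\tfrac12)\cup\{e_0\}\cup\{e_i:i\in J\}.$$
The feasible region is $S(P_J)$, where $J$ is a uniformly random set of size $K-1$.

For any $J'\subseteq[N]$, we claim that
$$h_{S(P_{J'})}(c_i)=\tfrac35+r\ \text{ if }i\notin J',\qquad h_{S(P_{J'})}(c_i)\ge\tfrac45+r\ \text{ if }i\in J'.\tag{10}$$
Both lower bounds follow from Lemma 5(b). For the upper bound when $i\notin J'$, it suffices that $e_0-12c_i\in O(P_{J'})$. This is equivalent to $\|p-e_0\|^2\le24\,c_i^\top(e_0-p)$ for all $p\in P_{J'}$. On $B(0,\frac12)$, the left side is at most $2.25$ and the right side is at least $2.4$. For $p=e_k$ with $k\in J'$, the two sides are $2$ and $14.4$. For $p=e_0$, both vanish.

Give each $i\in J$ its own cluster and put all other instances in one cluster. By (10), the feasible decision $e_0$ has loss $r$ on each of the latter. Therefore
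$$\mathrm{OPT}\le Nr\le1536\,T/\kappa.$$

**Each solve exposes few indices.** Any $o\in O(P_{J'})$ has $\|o\|\le11.5$. If $e_i\notin B(o,12)$, then $-2o_i>143-11.5^2$, so $|o_i|>5.375$. Since $5\cdot5.375^2>11.5^2$, this holds for at most four indices.

We simulate the solver by testing indices for membership in $J$. Let $J'$ be the members found so far. Given a query direction $u$, compute $o=o_{P_{J'}}(u)$ and test every untested $i$ with $e_i\notin B(o,12)$. If a new member is found, update $J'$ and repeat. Otherwise $P_J\subseteq B(o,12)$, and by Lemma 5(c) the answer for $S(P_{J'})$ is the correct one.

The simulation has at most $T+K-1$ rounds, so it makes at most $8T$ tests. Pad it to exactly $8T$ tests of distinct indices. Given the past, the members of $J$ not yet found are uniformly distributed among the untested indices. The number found is therefore hypergeometric, with mean $(K-1)/8$. With probability at least $3/4$, fewer than half of the members are found.

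**Loss of the algorithm.** If $i\in J$ is never found, every answer lies in a set $S(P_{J'})$ with $i\notin J'$. By (10), instance $i$ then has loss at least $1/5$. So, with probability at least $3/4$, the total loss is at least $(K-1)/10\ge K/20$. This event intersects the event of success, which gives
$$K/20\le(1+\varepsilon)\cdot1536\,T/\kappa.\qquad\square$$

### B.3 Hidden Shared Decisions

*Proof of Theorem 5.* Let $N=d=Km$ and $c_i=e_i$. Take $R=64\sqrt\kappa$, so that $r\le128/\sqrt\kappa$ and $5/R\le\min\{1/16,1/\sqrt\kappa\}$. Put $\tau=K^{-m/4}$.

**Construction.** For an $m$-subset $C\subseteq[N]$, let $x_C=\mathbf 1_C/\sqrt m$. With $C$ uniformly random, define
$$Q=\big\{\mathbb E[x_C\mid E]:\Pr(E)\ge\tau\big\},\qquad P_0=Q+B(0,1/R),$$
where $E$ ranges over the finitely many events determined by $C$. Let $C_1,\dots,C_K$ be a uniformly random partition of $[N]$ into $m$-subsets. The feasible region is $S(P)$, where
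$$P=P_0\cup\{x_{C_1},\dots,x_{C_K}\}\subseteq B(0,2).$$

**The planted points are hidden.** For every $o\in O(P_0)$, the event $E=\{\|x_C-o\|>R\}$ has probability less than $\tau$. Otherwise $x=\mathbb E[x_C\mid E]$ belongs to $Q$, so $\|x-o\|\le R-1/R$, and we get the contradiction
$$R^2<\mathbb E\big[\|x_C-o\|^2\mid E\big]\le\|x-o\|^2+1\le R^2.$$

Fix the random choices of an algorithm that makes at most $T$ solves, and run it on $S(P_0)$. Its queries do not depend on the partition. With probability at least $1-TK\tau$, every planted point lies in $B(o_{P_0}(u),R)$ for every queried direction $u$. By Lemma 5(c) and induction over the queries, the run on $S(P)$ is then identical, and all returned decisions lie in $S(P_0)$. It remains to show that such decisions are not $(1+\varepsilon)$-approximate, since success then requires $TK\tau\ge2/3$.

**Value of decisions in $S(P_0)$.** For $A\subseteq[N]$, any $l$ specified draws without replacement all fall in $A$ with probability at most $(|A|/N)^l$. Expanding the product over the $m$ elements of $C$ gives
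$$\mathbb EK^{|C\cap A|}\le\big(1+(K-1)|A|/N\big)^m.$$
If $\Pr(E)\ge\tau$, Jensen's inequality gives $K^{\mathbb E[|C\cap A|\,\mid E]}\le\tau^{-1}\mathbb EK^{|C\cap A|}$. Hence
$$h_Q(\mathbf 1_A)\le\sqrt m\Big(\tfrac14+\log_K\big(1+(K-1)|A|/N\big)\Big).$$
Let $A_1,\dots,A_K$ be any partition of $[N]$, with empty parts allowed. Concavity and the bound $\log_K(2-1/K)\le5/8$ give
$$\sum_jh_Q(\mathbf 1_{A_j})\le\tfrac78K\sqrt m,\qquad\sum_j\|\mathbf 1_{A_j}\|\le K\sqrt m.$$
By Lemma 5(b), $h_{S(P_0)}(c)\le h_Q(c)+(5/R+r)\|c\|$. Any $K$ decisions in $S(P_0)$ therefore have total value at most $K\sqrt m\,(\frac{15}{16}+r)$.

**Value of the planted partition.** By Lemma 5(b), the decisions optimized for the clusters $C_j$ have total value at least $K\sqrt m\,(1+r)$. So any $K$ decisions in $S(P_0)$ have loss at least $\mathrm{OPT}+K\sqrt m/16$.

The same lemma gives $h_{S(P)}(e_i)\le1/\sqrt m+5/R+r$. Since $N/\sqrt m=K\sqrt m$,
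$$\mathrm{OPT}\le N(5/R+r)\le129\,Km/\sqrt\kappa.$$
If $\varepsilon<\sqrt{\kappa/m}\,/2064$, then $\varepsilon\,\mathrm{OPT}<K\sqrt m/16$, as required. □

### B.4 Consequences for the Solver Complexity

*Proof of Corollary 1.* By Theorem 1 and Markov's inequality, the capped Algorithm 1 makes at most $30qK$ solves and, with probability at least $7/10$, has ratio at most
$$40\sqrt\kappa+200\kappa/q.\tag{11}$$
For $\varepsilon\ge80\sqrt\kappa$, take $q=\max\{1,400\kappa/\varepsilon\}$. Theorem 4 gives the matching lower bound.

Now let $\varepsilon\le80\sqrt\kappa$. Theorem 3 with $m=\lceil4300^2\kappa/\varepsilon^2\rceil=O(\kappa/\varepsilon^2)$ gives the upper bound. Theorem 4 gives $T^*\ge K\ge2$ and $T^*=\Omega(\sqrt\kappa)$, so $\log K+\log\kappa=O(\log T^*)$.

If $\kappa/\varepsilon^2\le2064^2$, this already proves the lower bound. Otherwise, apply Theorem 5 with the largest integer $m<\kappa/(2064\,\varepsilon)^2$. It gives $\kappa\varepsilon^{-2}\log K=O(\log T^*+\log K)=O(\log T^*)$. □

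*Proof of Corollary 2.* Put $x=\kappa K/T$ and $y=\log_KT\ge1$. The claimed order is $x+\sqrt{\kappa/y}$.

For the lower bound, take $m=\lceil4y\rceil+8$ in Theorem 5. Then $\frac23K^{m/4-1}>T$, so $\varepsilon^*(T)=\Omega(\sqrt{\kappa/y})$. If $x\ge61440$, Theorem 4 gives $\varepsilon^*(T)=\Omega(x)$. Otherwise $x=O(\sqrt x)=O(\sqrt{\kappa/y})$, because $y\le2T/K$.

For the upper bound, (11) with $q=T/(30K)$ gives $\varepsilon^*(T)=O(x+\sqrt\kappa)$. This has the claimed order when $T\le K\sqrt\kappa$, and it is always within a factor $\sqrt y$ of that order. If $T<\kappa^3$, then $y<3\log_K\kappa$, which is at most $3$ when $K\ge\kappa$ and is $O(\log\kappa)$ in general.

Finally, let $T\ge\kappa^3$, and write the solve count in Theorem 3 as $\kappa^2K^{Am}$ for an absolute constant $A$. If $y<3A$, the preceding bound suffices. Otherwise, $m=\lfloor y/(3A)\rfloor$ uses at most $T$ solves and gives $\varepsilon^*(T)=O(\sqrt{\kappa/y})$. □
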